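# Maximal Divergence From k-Interaction Models and the Sphere-Packing Exponent

Claude

*Autonomous unpublished manuscript*

***Abstract*—The maximal information divergence from the hierarchical log-linear model of all $k$-wise interactions among $n$ variables is considered. For variables with $d$ states, the maximum is shown to be $n\ln d-(\frac12+o(1))\,k\ln n$ whenever $k\to\infty$ and $kd=n^{o(1)}$. The estimates cover large fixed $k$ and unequal state spaces. The coefficient $\frac12$ is that of a sphere-packing bound. Linear codes attain it for binary variables, but for larger alphabets the known codes give no less than $1-1/d$. The distributions constructed here are nonlinear, and their maximum-likelihood projections need only be close to uniform. In the same range of parameters, the largest gap in Matúš's upper bound over the matroids of rank $k$ is determined to the leading order.**

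***Index Terms*—Behrend construction, hierarchical model, information divergence, limited independence, maximum likelihood, orthogonal array, projective tensor norm, secret sharing, sphere-packing bound, uniform matroid.**

## I. Introduction

Let $N=\{1,\dots,n\}$ index finite state spaces $X_i$ with $2\le |X_i|\le d$, and let $X=\prod_{i\in N}X_i$. A family $\mathcal A$ of subsets of $N$ defines the *hierarchical model* $\mathcal E_{\mathcal A}$. It consists of the positive probability measures (PMs) on $X$ whose logarithms are sums of functions, each depending on the coordinates in one set of $\mathcal A$. If $\mathcal A$ consists of all $k$-element sets, the bases of a uniform matroid, the result is the *$k$-interaction model* $\mathcal E_k$. The divergence of a PM $P$ from a model $\mathcal E$ is

$$D(P\|\mathcal E)=\inf_{Q\in\mathcal E}\ \sum_{x\in\mathsf s(P)}P(x)\ln\frac{P(x)}{Q(x)}$$

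where $\mathsf s(P)$ is the support of $P$. Its maximum over $P$ is the worst-case approximation error of the model. The problem of finding this maximum was posed by Ay [3]; see also [1], [4], [16], [17].

Matúš [15] proved that $D(\cdot\|\mathcal E_{\mathcal A})\le\min_{I\in\mathcal A}\sum_{i\notin I}\ln|X_i|$. For $\mathcal E_k$ with $k<n$ and $d$ states per variable, the bound is $(n-k)\ln d$. He showed that it is attained exactly when the uniform matroid has a partition representation of degree $d$. For $k\ge2$, such representations do not exist when $n$ is large compared with $k$ and $d$. This work concerns the maximum in that situation, expressed through the *deficiency*

$$\Delta_k=\ln|X|-\max D(\cdot\|\mathcal E_k).$$

Two sources of upper bounds on $\Delta_k$ are known. Rauh's dimension bound [18], valid for all exponential families, gives $\Delta_k\le k\ln(nd)$. An orthogonal array of strength $k$ with $T$ rows gives $\Delta_k\le\ln T$. Thus, for a prime power $d$ and fixed $k$, the duals of BCH codes yield

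$$\Delta_k\le\lceil(k-1)(1-1/d)\rceil\ln n+O(1).$$

For $d=2$ the coefficient is $\lfloor k/2\rfloor$, which matches Rao's sphere-packing bound for arrays [2], [11].

For $d\ge3$ the corresponding problems on codes and arrays have long been open. Over fields of large characteristic, Yekhanin and Dumer [21] reached the coefficient $k-2+1/(k-1)$. Yekhanin [20] recently reached $k-2$ for nonlinear codes. The arrays of [10], [13] exist for all alphabets but match Rao's bound only up to a power. As $k$ grows, none of these coefficients is below $(1-1/d-o(1))k$.

The main result shows that for the divergence the coefficient is asymptotically $k/2$, whatever the alphabet.

*Theorem 1:* For every $\varepsilon>0$ there exist $k_0$ and $c>0$ such that if $k\ge k_0$, $2\le|X_i|\le d$ for $i\in N$, and $kd\le n^c$, then

$$(\tfrac12-\varepsilon)\,k\ln n\ \le\ \Delta_k\ \le\ (\tfrac12+\varepsilon)\,k\ln n. \tag{1}$$

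The left inequality is the easier one and is proved in Section III. The right one rests on the following construction. Let $U$ be the uniform PM on $X$, let $\mathcal F_k$ be the space of sums of real functions of at most $k$ coordinates, and let $\langle P,f\rangle$ be the mean of $f$ under $P$.

*Theorem 2:* For every $\varepsilon>0$ there exist $k_0$ and $c>0$ such that if $k\ge k_0$, $2\le|X_i|\le d$ for $i\in N$, and $kd\le n^c$, then some PM $P_0$ on $X$ has $|\mathsf s(P_0)|\le n^{(1/2+\varepsilon)k}$ and

$$|\langle P_0-U,f\rangle|\le n^{-ck}\max|f|,\qquad f\in\mathcal F_k. \tag{2}$$

The coordinates are hashed to labels, and coordinates with the same label receive the same random symbol. A mixed moment of order at most $k$ then vanishes unless every coordinate involved shares its label with another one. Only $k/2$ labels matter at a time, so the hashing can be done along a tree whose nodes carry seeds that are merely $\lfloor k/2\rfloor$-wise independent. This is the origin of the factor $\frac12$.

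The difficulty is to make the collisions of labels invisible to all bounded $f\in\mathcal F_k$, which is much more than making them improbable. Section IV achieves this for collisions of few coordinates, and Section V for collisions of many. The theorems are proved in Section VI. Their interpretation and limits are discussed in Section VII.

## II. Preliminaries

Throughout, $[m]=\{1,\dots,m\}$, $h=\lfloor k/2\rfloor$, $\mathrm e(z)=\exp(2\pi\sqrt{-1}\,z)$, and $H$ is the Shannon entropy. All random objects have finitely many realizations.

### A. Marginals and Bounded Functions

Two PMs have the same $k$-dimensional marginals if and only if they give the same mean to each $f\in\mathcal F_k$. The following formula is standard; see [8, Sec. 3] and [15, Lemma 2].

*Lemma 1:* $D(P\|\mathcal E_k)=\max_Q H(Q)-H(P)$, where $Q$ runs over the PMs with the same $k$-dimensional marginals as $P$.

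A random map is *$r$-wise uniform* if its values at any $r$ or fewer distinct arguments are independent and uniformly distributed on their ranges.

*Lemma 2:* Let each element of a finite set $W$ be assigned a range with at most $b$ elements. There is an $r$-wise uniform map on $W$ with at most $\sum_{j\le r}\binom{|W|}{j}(b-1)^j$ realizations. This number is at most $(b|W|)^r$, and at most $(eb|W|/r)^r$ if $r\le|W|$.

*Proof:* The sum bounds the dimension of the space spanned by the functions of at most $r$ values of the map. This space contains the constants, and Carathéodory's theorem applies. □

The next lemma uses the duality between polynomial approximation and distributions with equal marginals, as in [6].

*Lemma 3:* Assume $|\langle P_0-U,f\rangle|\le\eta\max|f|$ for all $f\in\mathcal F_k$. Then there are PMs $P\ge(1-\frac\eta2)P_0$ and $Q\ge(1-\frac\eta2)U$ with the same $k$-dimensional marginals, and

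$$D(P\|\mathcal E_k)\ge(1-\eta)\ln|X|-H(P_0)-\ln2 .$$

*Proof:* By the Hahn–Banach theorem, some signed measure $\mu$ with $\sum_x|\mu(x)|\le\eta$ agrees with $P_0-U$ on $\mathcal F_k$. Its positive and negative parts $\mu^\pm$ have the same mass $\alpha\le\eta/2$. Put

$$P=\frac{P_0+\mu^-}{1+\alpha},\qquad Q=\frac{U+\mu^+}{1+\alpha}.$$

These PMs agree on $\mathcal F_k$. The usual bounds on the entropy of a mixture give $H(Q)\ge(1-\frac\eta2)\ln|X|$ and $H(P)\le H(P_0)+\frac\eta2\ln|X|+\ln2$. Lemma 1 completes the proof. □

### B. Kernels

A *kernel* is a complex function $K$ on $V^m$, where $V$ is a finite set. Its *projective norm* $\|K\|$ is the infimum of $\sum_\ell|\lambda_\ell|$ over the representations

$$K(v_1,\dots,v_m)=\sum_\ell\lambda_\ell\prod_{j=1}^m f_{\ell j}(v_j),\qquad |f_{\ell j}|\le1 .$$

A tuple is *injective* if its entries are distinct. Let $\|K\|_\circ$ be the least norm of a kernel that agrees with $K$ on the injective tuples.

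The following facts are immediate and are used without comment. Both $\|\cdot\|$ and $\|\cdot\|_\circ$ are submultiplicative under pointwise products, and neither increases when dummy arguments are added. The norm $\|\cdot\|$ does not increase when a map into $V$ is substituted in the arguments. If $f_1,\dots,f_m$ are random functions bounded by one, then $\mathbb E\prod_jf_j(v_j)$ has norm at most one.

For partitions, $\sigma\ge\tau$ means that $\tau$ refines $\sigma$, and $|\tau|$ is the number of blocks. Given a random map $F$ on $V$, the *pattern* of $v\in V^m$ is the partition of $[m]$ according to the values $F(v_j)$. Let

$$\Pi^F_\tau(v)=\Pr[\text{the pattern of $v$ is }\tau],\qquad C^F_\sigma=\sum_{\tau\ge\sigma}\Pi^F_\tau .$$

Thus, $C^F_\sigma(v)$ is the probability that $F(v_j)$ is constant on each block of $\sigma$. It is written $C^F_m$ when $\sigma$ has a single block.

Let $\mathrm{Eq}_m$ be the indicator of $v_1=\dots=v_m$. Identifying $V$ with a cyclic group expresses $\mathrm{Eq}_m$ as an average of products of characters. Hence $\|\mathrm{Eq}_m\|\le1$ and $\|C^F_\sigma\|\le1$. Möbius inversion on the partition lattice [19, Ch. 3] gives

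$$\Pi^F_\tau=\sum_{\sigma\ge\tau}\mu(\tau,\sigma)\,C^F_\sigma,\qquad \sum_{\sigma\ge\tau}|\mu(\tau,\sigma)|=|\tau|!\,. \tag{3}$$

In particular, $\|\Pi_\tau^F\|\le m!$.

Two classical estimates for polynomials are needed. The second is of the type studied in [7]. Proofs are included in the Appendix.

*Lemma 4:* Let $p$ be a polynomial of degree at most $k$ with coefficients in a complex normed space.

a) If $\|p\|\le1$ on $[-1,1]$, then $\|p(z)\|\le(2|z|+1)^k$ for all $z\in\mathbb C$.

b) If $\|p\|\le1$ on the unit circle and $(z-1)^r$ divides $p$, where $1\le r\le k$, then $\|p(0)\|\le e^{-r^2/(24k)}$.

### C. Moment Kernels

Identify $X_i$ with the cyclic group of order $d_i=|X_i|$. For $a\in[d-1]$, let $\chi_{i,a}(x_i)=\mathrm e(ax_i/d_i)$ if $a<d_i$, and let $\chi_{i,a}=0$ otherwise. For a random element $Y$ of $X$ and $a\in[d-1]^m$, define the *moment kernel*

$$M_a(i)=\mathbb E\prod_{j=1}^m\chi_{i_j,a_j}(Y_{i_j}),\qquad i\in N^m .$$

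*Lemma 5:* If $Y$ has distribution $P_0$ and $\|M_a\|_\circ\le\eta$ for all $a\in[d-1]^m$ and $1\le m\le k$, then

$$|\langle P_0-U,f\rangle|\le(5kd)^{3k}\,\eta\,\max|f|,\qquad f\in\mathcal F_k .$$

*Proof:* Assume $\max|f|\le1$. The Fourier expansion of $f$ reads

$$f(x)=\sum_w\hat f(w)\prod_{i:\,w_i\ne0}\chi_{i,w_i}(x_i),$$

where $w\in X$ has at most $k$ nonzero coordinates. Replace each $\chi_{i,a}(x_i)$, $1\le a<d_i$, by a variable $y_{i,a}$. This gives a polynomial $\tilde f(y)$ of degree at most $k$.

Call $y$ Hermitian if $y_{i,d_i-a}=\overline{y_{i,a}}$ for all $i,a$. A Hermitian $y$ with entries bounded by $1/d$ lists the Fourier coefficients of PMs on the spaces $X_i$. Then $\tilde f(y)$ is the mean of $f$ under their product, so $|\tilde f(y)|\le1$.

Any $y$ with entries bounded by $k$ equals $y'+\sqrt{-1}\,y''$, where $y',y''$ are Hermitian and bounded by $k$. The polynomial $\tilde f\big((z'y'+z''y'')/(2kd)\big)$ in $z',z''$ is bounded by one on $[-1,1]^2$. Lemma 4a), applied in each variable, gives $|\tilde f(y)|\le(5kd)^{2k}$.

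For $a\in[d-1]^m$, let $\Psi_a(K)=\sum_i\hat f(w^{a,i})K(i)$. The sum is over the injective $i\in N^m$ with $a_j<d_{i_j}$ for all $j$, and $w^{a,i}$ has the entry $a_j$ at position $i_j$ and zeros elsewhere. Then

$$\langle P_0-U,f\rangle=\sum_{m=1}^k\frac1{m!}\sum_{a\in[d-1]^m}\Psi_a(M_a).$$

Suppose $K(i)=\prod_jf_j(i_j)$ with $|f_j|\le1$. Then $\Psi_a(K)$ is the coefficient of $t_1\cdots t_m$ in $\tilde f(y)$ under the substitution $y_{i,b}=\sum_{j:\,a_j=b}t_jf_j(i)$. Cauchy's estimate bounds it by $(5kd)^{2k}$. Therefore $|\Psi_a(K)|\le(5kd)^{2k}\|K\|_\circ$ for every kernel $K$. The double sum has at most $d^k$ terms. □

## III. The Upper Bound on $D(\cdot\|\mathcal E_k)$

The following is an entropic form of Rao's bound. For $k$-wise independent bits, a bound of this kind on the entropy appears in [9]. Here the marginals are arbitrary.

*Lemma 6:* For $k\le n$, $\ \Delta_k\ge\ln\dim\mathcal F_h\ge\ln\binom nh$.

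*Proof:* Let $P,Q$ agree on $\mathcal F_k$ and put $q=\dim\mathcal F_h$. Choose a basis $\psi_1,\dots,\psi_q$ of $\mathcal F_h$ that is orthonormal under $U$ and orthogonal under $P$. The function $\sum_j\psi_j^2$ does not depend on the choice of the orthonormal basis. Since $\mathcal F_h$ is invariant under translations, this function is constant, and thus equal to $q$.

Hence $\psi_j(x)^2/q$ defines a channel from $X$ to $[q]$, which sends $U$ to the uniform PM. As $\psi_j^2\in\mathcal F_k$, it sends $P$ and $Q$ to the same PM $\lambda$. By the data-processing inequality,

$$\ln|X|-H(Q)\ge\ln q-H(\lambda).$$

Let $T$ be the matrix with entries $\sqrt{P(x)/q}\;\psi_j(x)$. Then $T^{\mathsf T}T$ is diagonal with entries $\lambda_j$, while $TT^{\mathsf T}$ has the diagonal $P$. The diagonal of a symmetric matrix is majorized by its spectrum, so $H(P)\ge H(\lambda)$. It follows that $H(Q)-H(P)\le\ln|X|-\ln q$, and Lemma 1 applies. □

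## IV. Separation of Small Sets

### A. Collisions That Imitate Equality

The next lemma gives a hash family of nearly linear size whose collision kernels are close to $\mathrm{Eq}_m$ in norm. It uses Behrend's sphere [5]. A sphere over a number field is used in [20] to exclude a finite list of three-term relations. Here the sphere is taken over a polynomial ring, where every generic relation becomes convex at some real point.

*Lemma 7:* For an integer $s\ge2$ and $\varepsilon>0$ there is $\kappa>0$ with the following property. For every nonempty finite set $V$ and integer $B\ge2$ there are maps $g_\omega\colon V\to[B]^s$, $\omega\in\Omega$, such that $|\Omega|$ is a prime power,

$$|V|\le|\Omega|\le|V|^{1+\varepsilon}B^\kappa,$$

and the random map $g=g_\omega$, with $\omega$ uniform, satisfies

$$\|C^g_m-\mathrm{Eq}_m\|\le\kappa B^{-1/s},\qquad 2\le m\le s. \tag{4}$$

*Proof:* Implied constants depend only on $s$ and $\varepsilon$.

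*The sphere.* Fix an integer $\nu>2^s$ with

$$\Big(1+\frac{2s+2}\nu\Big)\Big(1+\frac1\nu\Big)^s\Big(1-\frac{2^s}\nu\Big)^{-1}\le1+\varepsilon \tag{5}$$

and put $G=B^\nu$. Consider the $R$-tuples $v(t)$ of polynomials in $t=(t_1,\dots,t_s)$ that have degree less than $\nu$ in each variable and coefficients in $\{0,\dots,G-1\}$. There are $G^{R\nu^s}$ such tuples.

The sum of squares $|v(t)|^2$ is a polynomial with at most $(2\nu)^s$ coefficients. Each takes at most $R\nu^sG^2\le G^{R/\nu+s+2}$ values. Hence at least

$$G^{\nu^s[R(1-2^s/\nu)-2^s(s+2)]}$$

tuples share the same polynomial $|v(t)|^2$. Take the least $R$ for which this number is at least $|V|$, and identify $V$ with a set of such tuples. By minimality,

$$R\nu^s\ln G\le(1-2^s/\nu)^{-1}\ln|V|+O(\ln B). \tag{6}$$

*The maps.* Choose a prime $p$ with $s^2B^2G<p\le2s^2B^2G$, so that $p\le G^{1+(2s+2)/\nu}$. Let $\Omega$ consist of the pairs $(\psi,y)$, where $y\in\mathbb F_p^s$ and $\psi$ is a linear functional on the $R$-tuples of polynomials over $\mathbb F_p$ of degree at most $\nu$ in each variable. Then $|\Omega|=p^{R(\nu+1)^s+s}$. The required bounds on $|\Omega|$ follow from $p>G$, (5) and (6).

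Split $\mathbb F_p$ into $B$ intervals $J$, each with at most $2p/B$ elements. Let $g_\omega(v)$ list the intervals that contain $\psi(t_\ell v)+y_\ell$ for $\ell\in[s]$.

*Expansion.* Write $1_J(z)=\sum_{|u|<p/2}\hat1_J(u)\,\mathrm e(uz/p)$. Summation of a geometric series gives

$$|\hat1_J(u)|\le w(u):=\frac{2}{\max\{B,|u|\}}.$$

Expanding the indicator of a collision and averaging over $y$ yields

$$C^g_m=\sum_\xi\lambda_\xi K_\xi .$$

Here $\xi$ runs over the integer $m\times s$ matrices with entries in $(-p/2,p/2)$ and column sums divisible by $p$. The coefficients satisfy

$$\lambda_\xi=\prod_{\ell=1}^s\sum_J\prod_{j=1}^m\hat1_J(\xi_{j\ell}),\qquad |\lambda_\xi|\le\prod_{\ell=1}^s\Big(B\prod_{j=1}^mw(\xi_{j\ell})\Big). \tag{7}$$

With the linear forms $\xi_j(t)=\sum_\ell\xi_{j\ell}t_\ell$, the kernels are

$$K_\xi(v_1,\dots,v_m)=\mathbb E_\psi\prod_j\mathrm e\big(\psi(\xi_jv_j)/p\big).$$

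Thus $\|K_\xi\|\le1$, and $K_\xi$ is the indicator of $\sum_j\xi_jv_j\equiv0\pmod p$. Evaluation at a constant tuple gives $\sum_\xi\lambda_\xi=1$.

*Generic matrices.* Call $\xi$ generic if its entries are at most $B^2$ in absolute value and its first $m-1$ rows are linearly independent over $\mathbb R$. For such $\xi$, the column sums and the coefficients of $\sum_j\xi_jv_j$ are less than $p$ in absolute value. Hence $\sum_j\xi_j=0$, and $K_\xi(v_1,\dots,v_m)=1$ implies $\sum_j\xi_jv_j=0$ over the integers.

The forms $\xi_1,\dots,\xi_{m-1}$ are simultaneously positive on a nonempty open subset of $\mathbb R^s$. For $t$ in this set, the last equation expresses $v_m(t)$ as a convex combination of $v_1(t),\dots,v_{m-1}(t)$ with positive weights. All these vectors have the same Euclidean length, so they coincide. Polynomials that agree on an open set are equal. Therefore $K_\xi=\mathrm{Eq}_m$ for generic $\xi$, and

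$$\|C^g_m-\mathrm{Eq}_m\|\le2\sum_{\xi\text{ not generic}}|\lambda_\xi| .$$

*The other matrices.* Let $\rho=m/(m-1)$. The $\ell^\rho$-norm of $w$ is $O(B^{-1/m})$, and that of its restriction to $|u|>B^2$ is $O(B^{-2/m})$. Young's inequality on $\mathbb F_p$ states that

$$(w_1*\dots*w_m)(0)\le\prod_j\|w_j\|_\rho$$

for nonnegative $w_j$. Hence a factor in (7), summed over all admissible columns, gives $O(1)$. It gives $O(B^{-1/m})$ if a specified entry must exceed $B^2$ in absolute value. The matrices having such an entry therefore contribute $O(B^{-1/m})$.

In each remaining nongeneric matrix, the last row is determined by the others, and $Bw(\xi_{m\ell})\le2$. One of the first $m-1$ rows lies in the span of its predecessors, which is a proper subspace of $\mathbb R^s$. Given the predecessors, one entry of that row is determined by its other entries, and this entry has weight at most $2/B$. Each free entry contributes $\sum_{|u|\le B^2}w(u)=O(\ln B)$. These matrices contribute $O(B^{-1}(\ln B)^{s^2})=O(B^{-1/2})$, and (4) follows. □

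### B. Hashing Along Trees

Let $g_\omega$ be as in Lemma 7 and let $L>s$. Let $v_1,\dots,v_L\colon N\to V$ be maps such that

$$|\{\ell: v_\ell(i)=v_\ell(i')\}|\le L-s,\qquad i\ne i'. \tag{8}$$

Start from a random map $\Lambda_0\colon N\to Z_0$ and put $Z_\ell=Z_{\ell-1}\times[B]^s$. Let $\omega_\ell\colon Z_{\ell-1}\to\Omega$, $\ell\in[L]$, be random maps, independent of each other and of $\Lambda_0$. Define

$$\Lambda_\ell(i)=\big(\Lambda_{\ell-1}(i),\,g_\omega(v_\ell(i))\big),\qquad\text{where }\omega=\omega_\ell(\Lambda_{\ell-1}(i)). \tag{9}$$

Thus $i$ descends a tree with the root $\Lambda_0(i)$, and each node has its own seed.

The patterns of a tuple $i\in N^m$ under $\Lambda_0,\dots,\Lambda_L$ form a chain of partitions. Suppose that the maps $\omega_\ell$ are $t$-wise uniform, and consider a chain $\tau_0\ge\dots\ge\tau_L$ with $|\tau_L|\le t$. Along this chain at most $t$ nodes are occupied at each level. Given the past, their seeds are independent and uniform. The probability of the chain is therefore

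$$\Pi^{\Lambda_0}_{\tau_0}(i)\ \prod_{\ell=1}^L\ \prod_{S\in\tau_{\ell-1}}\Pi^g_{\tau_\ell|S}\big(v_\ell(i_S)\big), \tag{10}$$

where $i_S=(i_j)_{j\in S}$ and $\tau|S$ is the restriction of $\tau$ to $S$.

Let $\Gamma$ denote $\Lambda_L$ in the special case of a constant $\Lambda_0$ and fully independent uniform seeds. Summing (10) over the chains gives, in the general case,

$$\Pi^{\Lambda_L}_\tau(i)=\sum_{\sigma\ge\tau}\Pi^{\Lambda_0}_\sigma(i)\prod_{S\in\sigma}\Pi^\Gamma_{\tau|S}(i_S),\qquad|\tau|\le t. \tag{11}$$

*Lemma 8:* If $m\le s$ and a partition $\tau$ of $[m]$ has a block with at least two elements, then $\|\Pi^\Gamma_\tau\|_\circ\le\kappa'B^{-1/s}$, where $\kappa'$ depends only on $s$, $L$ and $\kappa$.

*Proof:* The number of chains is bounded in terms of $s$ and $L$. It therefore suffices to treat the product (10) for one chain from the one-block partition to $\tau$.

Let $j\ne j'$ lie in one block of $\tau$. The chain has at most $s-1$ strict steps, so $\tau_\ell=\tau_{\ell-1}$ for at least $L-s+1$ levels. At each such level, select the factor belonging to the block $S$ that contains $j$ and $j'$. This factor is $C^g_{|S|}(v_\ell(i_S))$.

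Replace the selected factors one at a time by $\mathrm{Eq}_{|S|}(v_\ell(i_S))$. By (4), their product changes by at most $L\kappa B^{-1/s}$ in norm. By (8), the new product vanishes whenever $i_j\ne i_{j'}$. The unselected factors number at most $sL$, and each has norm at most $s!$. □

## V. Splitting of Large Sets

Lemma 8 will give a gain of a small power of $n$ for each small block. To accumulate a gain of $n^{-ck}$, the initial map $\Lambda_0$ must split a long tuple into many blocks, apart from a remainder of small norm.

The next lemma gives a gain that is exponential in $k$. It is in the spirit of approximate inclusion–exclusion [14], but it bounds a norm rather than a probability. In this section, $b=2^{16}$.

*Lemma 9:* Let $F\colon W\to[b]$ be $r$-wise uniform, let $1\le r\le m\le k$, and let $\sigma$ be a partition of $[m]$. Then $C^F_\sigma=K'+K''$, where $K'$ vanishes on the tuples with more than $m/2$ distinct entries and

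$$\|K''\|\le3\,b^{|\sigma|}e^{-r^2/(24k)} .$$

*Proof:* The kernel $C_\sigma^F$ is the sum of

$$K^F_y(w)=\Pr[F(w_j)=y_j\text{ for all }j]$$

over the $b^{|\sigma|}$ tuples $y\in[b]^m$ that are constant on the blocks of $\sigma$. Fix $y$, and let $F^*\colon W\to[b]$ have fully independent uniform values. Consider the polynomial in $z$

$$\Phi^F(z)(w)=\mathbb E\prod_{j=1}^m\big(1+(z-1)\,1[F(w_j)\ne y_j]\big),$$

whose coefficients are kernels. It has norm at most one for $|z|=1$, and $\Phi^F(0)=K^F_y$. For $j\le r$, the coefficient of $(z-1)^j$ is a sum of terms involving at most $r$ values of $F$, so it is the same for $F$ and $F^*$. Lemma 4b) gives

$$\|K^F_y-K^{F^*}_y\|\le2e^{-r^2/(24k)}. \tag{12}$$

For nonempty $S\subseteq[m]$, let $\#_S(w)$ be the number of distinct entries of $w_S$. For $z\in[0,1]$, the number $z^{\#_S(w)}$ is the probability that all these entries lie in a random set containing each element of $W$ independently with probability $z$. Hence the kernel $z^{\#_S}$ has norm at most one on $[0,1]$. By Lemma 4a) it has norm at most $7^{|S|}$ for $|z|=1$. Cauchy's estimate yields

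$$\big\|1[\#_S=j]\big\|\le7^{|S|}\qquad\text{for all }j.$$

Let $S_1,\dots,S_q$ be the nonempty level sets of $y$. Then $K^{F^*}_y(w)$ equals $b^{-\#_{[m]}(w)}$ if no entry of $w$ occurs in two different level sets, and zero otherwise. Thus

$$K^{F^*}_y=\sum_{j_1,\dots,j_q}b^{-j}\;1[\#_{[m]}=j]\prod_{\ell=1}^q1[\#_{S_\ell}=j_\ell],\qquad j=j_1+\dots+j_q .$$

There are $\prod_\ell|S_\ell|\le2^m$ terms. Those with $j>m/2$ have total norm at most

$$2^m\,49^m\,b^{-m/2}\le2^{-m}\le e^{-r^2/(24k)}.$$

Put these terms and the difference in (12) into $K''$, put the other terms into $K'$, and sum over $y$. □

The gain is now amplified by encoding the coordinates and hashing each symbol independently, a device familiar from [12].

*Lemma 10:* Let $0<\varepsilon<\frac12$, $\gamma=\varepsilon^2/1000$ and $\alpha>0$. There exist $k_1$, $n_1$ and $c_1>0$ such that the following holds for $k\ge k_1$ and $n\ge n_1$. Some random map $\Lambda_0\colon N\to Z_0$, with $|Z_0|\le n^\alpha$ and at most $n^{68\varepsilon k}$ realizations, satisfies

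$$\|\Pi^{\Lambda_0}_\tau\|_\circ\le k^kn^{-c_1k}$$

whenever $\varepsilon k\le m\le k$ and $\tau$ is a partition of $[m]$ with $|\tau|\le\gamma k$.

*Proof:* Choose an integer $A\ge\max\{eb/\varepsilon,\,b^{17/\alpha}\}$ and assume $n\ge A$. Put $W=[Ak]$ and

$$J=\Big\lceil\frac{16\ln n}{\ln A}\Big\rceil\le\frac{17\ln n}{\ln A}.$$

Given maps $u_1,\dots,u_J\colon N\to W$, call an index $\ell$ *poor* for $i\in N^m$ if $u_\ell(i)$ has at most $m/2$ distinct entries. The maps can be chosen so that every injective tuple of length at most $k$ has fewer than $J/2$ poor indices.

To see this, choose all their values independently and uniformly. An entry of $u_\ell(i)$ repeats an earlier one with conditional probability at most $1/A$. Hence $\ell$ is poor with probability at most $(4/A)^{m/2}$. The probability of at least $J/2$ poor indices is at most

$$2^J(4/A)^{mJ/4}\le(64/A)^{mJ/4}\le A^{-mJ/8}\le n^{-2m}.$$

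The sum over all tuples is at most $\sum_{m\ge1}n^{-m}<1$. Fix maps with the stated property.

Let $r=\lceil\varepsilon k\rceil$, which is at most $2\varepsilon k$ for large $k$. Let $F_1,\dots,F_J\colon W\to[b]$ be independent $r$-wise uniform maps from Lemma 2, and put

$$\Lambda_0(i)=\big(F_\ell(u_\ell(i))\big)_{\ell\in[J]} .$$

The range $Z_0=[b]^J$ has at most $n^\alpha$ elements. The number of realizations is at most

$$(ebA/\varepsilon)^{rJ}\le A^{2rJ}\le n^{34r}\le n^{68\varepsilon k}.$$

Let $\sigma$ be a partition of $[m]$ with $|\sigma|\le\gamma k$. By independence,

$$C^{\Lambda_0}_\sigma(i)=\prod_{\ell=1}^JC^{F_\ell}_\sigma(u_\ell(i)).$$

Split each factor by Lemma 9. Then $\|K''\|\le\eta:=3b^{\gamma k}e^{-\varepsilon^2k/24}$. Since $\ln b<12$, for large $k$ one has $16\eta\le e^{-\varepsilon^2k/50}$, and in particular $\|K'\|\le2$.

Expand the product. A term with at least $J/2$ factors $K'$ vanishes on all injective tuples, because a nonzero factor $K'$ requires a poor index. Every other term has norm at most $2^J\eta^{J/2}$, and there are at most $2^J$ terms. Thus

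$$\|C^{\Lambda_0}_\sigma\|_\circ\le(16\eta)^{J/2}\le e^{-\varepsilon^2kJ/100}\le n^{-c_1k},\qquad c_1=\frac{\varepsilon^2}{10\ln A}.$$

Every $\sigma\ge\tau$ has at most $\gamma k$ blocks, so (3) completes the proof. □

## VI. Asymptotic Attainment of the Upper Bound

### A. The Construction

Fix $0<\varepsilon<\frac12$. The following constants depend only on $\varepsilon$ and are chosen in this order.

1. Put $\gamma=\varepsilon^2/1000$ and $s=\lceil2/\gamma\rceil$, and take $\kappa$ from Lemma 7.
2. Choose an integer $L>s$ with $L/(L-s)<1+\varepsilon$. Then $1/L<\varepsilon$.
3. Choose $\beta>0$ with $2\beta\kappa L\le\varepsilon$ and $2\beta sL\le1/(2L)$.
4. Take $k_1$, $n_1$ and $c_1$ from Lemma 10 with $\alpha=1/(2L)$.
5. Put $c_2=\min\{c_1,\ \beta\gamma/(4s)\}$.

Assume $k\ge\max\{k_1,5,1/\varepsilon\}$ and $kd\le n^c$, where $0<c\le\min\{\varepsilon,c_2/11\}$. Since then $n\ge2^{1/c}$, decreasing $c$ ensures that $n$ exceeds any threshold depending on $\varepsilon$ alone. This is used freely below.

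Let $V$ be a field of characteristic two with $n^{1/(L-s)}\le|V|\le2n^{1/(L-s)}$. Assign distinct polynomials over $V$ of degree less than $L-s$ to the elements of $N$. Their values at $L$ distinct points define maps $v_1,\dots,v_L$ that satisfy (8).

Apply Lemma 7 with $B=\lceil n^\beta\rceil\le n^{2\beta}$. Then

$$|\Omega|^L\le|V|^{(1+\varepsilon)L}B^{\kappa L}\le n^{(1+\varepsilon)^2+\varepsilon}\le n^{1+4\varepsilon}.$$

Take $\Lambda_0$ from Lemma 10. The sets of nodes satisfy

$$|Z_\ell|\le n^{1/(2L)}B^{sL}\le n^{1/L}\le|\Omega|,\qquad 0\le\ell\le L.$$

Regard $\Omega$ as a field and embed each $Z_{\ell-1}$ in it. Let $\omega_\ell$ be a uniformly random polynomial over $\Omega$ of degree less than $h$, so that $\omega_\ell$ is $h$-wise uniform. Define $\Lambda_L$ by (9).

Two more random objects are taken from Lemma 2, independently of each other and of the preceding ones. The first is a $k$-wise uniform map $\phi$ on $Z_L\times\{2,\dots,d\}$, where $\phi(z,q)$ ranges over the cyclic group of order $q$. The second is a $\lceil\varepsilon k\rceil$-wise uniform element $Y'$ of $X$. Let $P_0$ be the distribution of

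$$Y_i=\phi(\Lambda_L(i),d_i)+Y'_i,\qquad i\in N. \tag{13}$$

### B. Proofs of the Theorems

*Proof of Theorem 2:* The random objects in (13) have the following numbers of realizations.

| Object | Realizations, at most |
|---|---|
| $\Lambda_0$ | $n^{68\varepsilon k}$ |
| $(\omega_1,\dots,\omega_L)$ | $\lvert\Omega\rvert^{hL}\le n^{(1/2+2\varepsilon)k}$ |
| $\phi$ | $(n^{1/L}d^2)^k\le n^{3\varepsilon k}$ |
| $Y'$ | $(nd)^{\lceil\varepsilon k\rceil}\le n^{4\varepsilon k}$ |

Hence $|\mathsf s(P_0)|\le n^{(1/2+77\varepsilon)k}$. As $\varepsilon$ is arbitrary, it remains to verify (2).

Fix $a\in[d-1]^m$ with $1\le m\le k$. The moment kernel $M_a$ of $Y$ is the product of the moment kernels of the two summands in (13). The kernel of $Y'$ has norm at most one, and it vanishes on the injective tuples if $m\le\varepsilon k$. It therefore suffices to bound the kernel $M$ of the first summand when $m>\varepsilon k$.

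Let $\zeta_2,\dots,\zeta_d$ be independent, with $\zeta_q$ uniform on the cyclic group of order $q$. For $S\subseteq[m]$ put

$$E_S(i_S)=\mathbb E\prod_{j\in S}\chi_{i_j,a_j}(\zeta_{d_{i_j}}).$$

Then $\|E_S\|\le1$, and $E_S=0$ if $|S|=1$. Since $\phi$ is $k$-wise uniform,

$$M=\sum_\tau\Pi^{\Lambda_L}_\tau\prod_{S\in\tau}E_S .$$

Only partitions without singletons contribute, and these have at most $h$ blocks. Hence (11) applies with $t=h$ and gives

$$M=\sum_\sigma\Pi^{\Lambda_0}_\sigma\prod_{S\in\sigma}T_S,\qquad T_S=\sum_{\rho}\Pi^\Gamma_\rho\prod_{S'\in\rho}E_{S'}, \tag{14}$$

where $\sigma$ runs over the partitions of $[m]$ and $\rho$ over those of $S$.

The kernels $T_S$ obey two bounds. First, with a fully independent version $\phi^*$ of $\phi$,

$$T_S(i_S)=\mathbb E\prod_{j\in S}\chi_{i_j,a_j}\big(\phi^*(\Gamma(i_j),d_{i_j})\big),$$

so $\|T_S\|\le1$ for every $S$. Second, if $|S|\le s$, then Lemma 8 applies to every nonzero term of $T_S$. For large $n$ this gives

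$$\|T_S\|_\circ\le s^s\kappa'B^{-1/s}\le n^{-\beta/(2s)}. \tag{15}$$

Consider a term of the sum for $M$ in (14). If $|\sigma|\le\gamma k$, Lemma 10 bounds it in $\|\cdot\|_\circ$ by $k^kn^{-c_1k}$.

Suppose that $|\sigma|>\gamma k$. At most $k/s\le\gamma k/2$ blocks have more than $s$ elements, so at least $\gamma k/2$ blocks satisfy (15). By (3), the term is then bounded by $k^kn^{-\beta\gamma k/(4s)}$.

There are at most $k^k$ partitions $\sigma$. Therefore $\|M_a\|_\circ\le k^{2k}n^{-c_2k}$ in all cases. Since $5kd\le n^{2c}$, Lemma 5 gives

$$|\langle P_0-U,f\rangle|\le(5kd)^{5k}n^{-c_2k}\max|f|\le n^{(10c-c_2)k}\max|f|\le n^{-ck}\max|f|$$

for $f\in\mathcal F_k$. □

*Proof of Theorem 1:* Apply Theorem 2 with $\varepsilon/2$ in place of $\varepsilon$. Decrease $c$ so that $c\le\min\{\varepsilon,1\}$, and then increase $k_0$ so that $k_0\ge6/c$. The error $\eta=n^{-ck}$ satisfies $\eta\ln|X|\le n^{-6}\,n\ln d\le1$. By Lemma 3,

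$$\Delta_k\le H(P_0)+1+\ln2\le\tfrac{1+\varepsilon}2\,k\ln n+2\le(\tfrac12+\varepsilon)\,k\ln n .$$

By Lemma 6,

$$\Delta_k\ge h\ln\frac nk\ge\frac{k-1}2(1-c)\ln n\ge(\tfrac12-\varepsilon)\,k\ln n .$$

This proves (1). □

### C. Other Models and Matroids

*Corollary 1:* Let $\varepsilon$, $k$, $d$ and $n$ be as in Theorem 1, with $c\le\varepsilon$. If no set in $\mathcal A$ has more than $k$ elements, then

$$\max D(\cdot\|\mathcal E_{\mathcal A})\ge\ln|X|-(\tfrac12+\varepsilon)\,k\ln n .$$

In particular, let all state spaces have $d$ elements, and let $\mathcal A$ be the family of bases of a matroid of rank $k$. Then the maximum falls short of Matúš's bound $(n-k)\ln d$ by at most $(\frac12+\varepsilon)k\ln n$. For the uniform matroid it falls short by at least $(\frac12-2\varepsilon)k\ln n$.

*Proof:* Use (1), the inclusion $\mathcal E_{\mathcal A}\subseteq\mathcal E_k$, and $\ln d\le\varepsilon\ln n$. □

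*Remark 1:* For any fixed $k\ge2$, $d$ and $\varepsilon>0$, the construction can be run with $s=k$, a constant $\Lambda_0$ and $Y'=0$. Then $M_a=T_{[m]}$, and (15) applies directly. After rescaling $\varepsilon$, this gives for large $n$ a PM with at most $n^{\lfloor k/2\rfloor+\varepsilon}$ atoms that satisfies (2) with the weaker error $n^{-c'}$, for some $c'>0$. Lemma 3 needs an error of order about $1/n$. This is why Theorem 1 requires large $k$ and the splitting of Section V.

## VII. Discussion

For large fixed $k$ and fixed $d$, the model $\mathcal E_k$ has of the order of $n^k$ parameters. A partition model with $T$ cells of equal size has maximal divergence $\ln|X|-\ln T$ [18]. By Theorem 1, the worst-case error of $\mathcal E_k$ is that of a partition model with about $n^{k/2}$ cells. On the logarithmic scale, the worst case reflects only the square root of the number of parameters.

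In terms of maximum likelihood, consider the PMs $P$ and $Q$ given by Lemma 3 in the proof of Theorem 1. The entropy of $P$ is at most $(\frac12+\varepsilon)k\ln n$. Yet every PM in $\mathcal E_k$ has expected logarithmic loss at least $H(Q)\ge\ln|X|-1$ on data from $P$. The fitted model thus improves on uniform guessing by at most one nat. By Lemma 6, this cannot happen for a source of entropy below $\ln\binom nh-1$.

The pair $P,Q$ also shares a secret bit among $n$ participants, the dealer sampling from one PM or the other. Any $k$ participants learn nothing, because the marginals agree exactly. All participants together recover the bit, with error at most $n^{-ck}+|\mathsf s(P_0)|/|X|$, by testing membership in $\mathsf s(P_0)$. The link of [15] between unfavorable data and secret sharing thus persists, in this form, where partition representations no longer exist.

The proof uses the freedom of $Q$ to be slightly nonuniform. It does not produce orthogonal arrays or error-correcting codes with the sphere-packing exponent, and it does not settle those problems. The constant $k_0$ obtained here is very large. For $d\ge3$ and an individual fixed $k$, the argument does not decide whether $\Delta_k/\ln n$ tends exactly to $\lfloor k/2\rfloor$. Nor does it determine the leading term of $\Delta_k$ when $k$ or $d$ is a fixed power of $n$.

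## Appendix

Lemma 4 is proved here. Composing $p$ with a linear functional of norm one reduces both parts to scalar polynomials.

For a), write $z=(\zeta+\zeta^{-1})/2$ with $|\zeta|\ge1$, so that $|\zeta|\le2|z|+1$. The function $\zeta^{-k}p\big((\zeta+\zeta^{-1})/2\big)$ is a polynomial in $\zeta^{-1}$ and is bounded by one for $|\zeta|=1$. By the maximum principle, $|p(z)|\le|\zeta|^k$.

For b), let $q(\theta)=p(e^{\sqrt{-1}\,\theta})$. Bernstein's inequality bounds the $r$th derivative of $q$ by $k^r$, and the derivatives of lower order vanish at zero. Taylor's formula gives

$$|q(\theta)|\le\frac{(k|\theta|)^r}{r!}\le\Big(\frac{ek|\theta|}r\Big)^r\le e^{-r},\qquad|\theta|\le\frac r{e^2k}.$$

Elsewhere $|q|\le1$. Since $\ln|p|$ is subharmonic and $\pi e^2<24$,

$$\ln|p(0)|\le\frac1{2\pi}\int_{-\pi}^{\pi}\ln|q(\theta)|\,d\theta\le-\frac{r^2}{\pi e^2k}\le-\frac{r^2}{24k}.$$
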